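# The Price of Risk Aversion under Ideal Tail Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing the Conditional Value at Risk (CVaR) at level $\alpha$ takes $1/\alpha$ times more episodes than optimizing the mean. Greenberg et al. (2022) argued that sampling from the tail of the return distribution should restore risk-neutral efficiency. We determine how much it restores. Our learner receives only the worst episodes of each batch and pays only for those. In a tabular MDP with horizon $H$, $S$ states per step and $A$ actions, the leading-order minimax cost of an $\varepsilon$-optimal policy is
$$\widetilde\Theta\left(\frac{SAH}{\varepsilon^2}\cdot\min\Big\{H,\frac1\alpha\Big\}\right).$$
The price of risk aversion thus falls from $1/\alpha$ to $\min\{H,1/\alpha\}$, and no further. Our algorithm reaches the global optimum in polynomial time and depends on $1/\alpha$ only through logarithms. It needs no resets, no coverage condition and no lower bound on transition probabilities.

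## 1 Introduction

Risk-averse reinforcement learning (RL) often maximizes the CVaR, the mean of the worst $\alpha$-fraction of returns. With ordinary episodes, this multiplies the sample complexity by $1/\alpha$ (Wang et al., 2023; Chen, 2026). CVaR policy gradient (Tamar et al., 2015) shows why: it keeps $\alpha N$ of every $N$ episodes and discards the others.

Greenberg et al. (2022) proposed to steer the environment toward the tail. They proved that an exact tail sampler reduces the gradient variance by a factor $\alpha$. That result concerns one gradient at one policy, and they left optimality open. They also identified *blindness to success*: an optimizer that is fed only bad episodes may never find a good strategy. Better tail sampling makes the data even more one-sided. It was therefore unclear whether an ideal sampler suffices for global optimization at a cost essentially free of $\alpha$.

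We settle this question in the model where discarded episodes are free and are never seen.

**An illustrative example – the escape corridor**: With probability $\alpha$, the agent falls into a corridor of length about $H$. It fails unless it escapes before the end. Each step offers an escape with probability of order $1/H$, and one unknown action raises this probability by a factor $1+\varepsilon$. Counting escapes would reveal that action after about $H/\varepsilon^2$ visits. However, escapes are successes, so they are buried among the episodes that never entered the corridor. The tail shows only the probability of *not* escaping, which changes by a factor of about $1-\varepsilon/H$. Detecting this takes $H^2/\varepsilon^2$ visits.

Our main result is that no MDP is harder than this example. The key idea is that the dynamics need not be identified. It is enough to find a model that predicts the tails of a few experiments designed from the model itself. Around such a model, CVaR optimization becomes a linear problem in a known MDP.

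**Contribution:**

1. We prove that blindness to success costs every algorithm a factor $\min\{H,1/\alpha\}$, whatever risk levels it schedules (Section 3).
2. We give a polynomial-time algorithm with leading cost $\widetilde O(SAH^2/\varepsilon^2)$ at every risk level, for real-valued rewards (Section 4).
3. We deduce the minimax rate in all of $S,A,H,\alpha,\varepsilon$, up to logarithms and a lower-order term (Corollary 1).

### 1.1 Related Work

For ordinary episodes, Wang et al. (2023) proved the $1/\alpha$ lower bound and matched it under a density assumption, which Chen (2026) removed. Return capping (Mead et al., 2025) and quantile gradients (Luo and Delage, 2026) make use of the discarded episodes, but remain subject to that lower bound. Adaptive tail sampling has been analyzed for supervised learning (Curi et al., 2020), quantile estimation (He et al., 2021), and evaluation of a fixed policy with resets (Bourigault et al., 2026). We know of no earlier global guarantee for control from tail episodes alone.

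Our proofs borrow several classical ideas:

- budget augmentation (Bäuerle and Ott, 2011);
- the Doob transform from rare-event simulation (Asmussen and Glynn, 2007);
- convex likelihoods for truncated data (Daskalakis et al., 2018);
- optimal design (Kiefer and Wolfowitz, 1960), applied to occupancy measures as in Li et al. (2024);
- memoryless policies with prescribed marginals (Derman and Strauch, 1966);
- multilevel estimation (Giles, 2008).

## 2 Problem Formulation

Consider a layered MDP with horizon $H\ge2$, initial state $s_1$, at most $S$ states per layer and $A$ actions. Each state-action pair has a known finite list of *outcomes* $o$. An outcome specifies a next state and a reward $r(o)\ge0$. The probabilities $P(o)$ are unknown, and may be zero or arbitrarily small.

Let $d\ge S,A,H$ be the total number of outcomes. If the transition determines the reward, then $d\le S^2AH$. The return $R$ is at most $1$ on every path. Policies may be randomized and history-dependent. The objective is (Rockafellar and Uryasev, 2000)
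$$J_\alpha(\pi)=\max_b\ \{b-\alpha^{-1}\mathbb E^\pi(b-R)_+\},\tag{1}$$
where the maximum is attained in $[0,1]$. We write $J^*=\max_\pi J_\alpha(\pi)$.

**Definition 1 (Tail query).** A query $(\pi,N,k)$ runs $N$ independent episodes of $\pi$ and returns the $k$ with the lowest returns, breaking ties uniformly at random. Its cost is $k$.

A returned episode includes the policy's own random choices. The case $N=k=1$ is ordinary RL, and varying $k/N$ corresponds to soft-risk scheduling.

An exact tail sampler with adjustable level can answer a query with $k$ samples. It draws the rank $\beta\sim\mathrm{Beta}(k+1,N-k)$ of the first discarded episode, with $\beta=1$ if $k=N$, and then draws $k$ episodes from the $\beta$-tail. Our upper bound therefore also holds for the ideal sampler of Greenberg et al.

**Notation:** Let $L=C_0\log(2d/(\alpha\varepsilon\delta))$, where $\delta$ is the failure probability and $C_0$ is a large constant. All other constants are independent of $C_0$. The notation $\widetilde O$ hides powers of $L$, and "poly" means $(dL)^{O(1)}$. A quantity is *negligible* if it is at most $e^{-L}(dL/\alpha\varepsilon)^{O(1)}$. Sampling claims hold except with negligible probability. For large $C_0$, these exceptions sum to at most $\delta$.

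## 3 Limitations of Tail Sampling

### 3.1 The Cost of Blindness to Success

**Theorem 1.** Let $S,A\ge2$, $H\ge3$, $\alpha\in(0,1]$ and $\varepsilon\le1/128$. Suppose an algorithm of total cost at most $n$ returns an $\varepsilon$-optimal policy with probability at least $7/8$ in every MDP with known rewards $r(s,a)$. Then
$$n=\Omega\big(SAH\min\{H,1/\alpha\}/\varepsilon^2\big).$$

*Proof sketch (full proof in Appendix A).* In the escape corridor, a failure carries information $O(\varepsilon^2/H^2)$ about a visited action. A success carries $O(\alpha\varepsilon^2/H)$ on average. ∎

### 3.2 What the Tail Does Not Identify

Let $g$ be a positive function of the state that equals $1$ in the first and last layers. Multiplying each transition weight by $g(s')/g(s)$ leaves all path weights unchanged. Normalization of $P$ would determine $g$, but checking it requires seeing the successful outcomes of rare states. Empirical transition frequencies in the tail are therefore biased by unknown, policy-dependent factors. Our algorithm works with ratios in which these factors cancel.

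## 4 The Calibrated Tail Sampling Algorithm

**Theorem 2.** For all $\alpha\in(0,1]$ and $\varepsilon,\delta\in(0,1)$, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, at cost
$$\widetilde O\big(SAH^2/\varepsilon^2+d^{O(1)}/\varepsilon\big).$$
It uses $(dL/\varepsilon)^{O(1)}$ arithmetic operations.

**Corollary 1.** For known rewards $r(s,a)$, $\delta=1/8$ and $\varepsilon\le1/\mathrm{poly}$, in the range of Theorem 1, the minimax cost is $\widetilde\Theta(SAH\min\{H,1/\alpha\}/\varepsilon^2)$.

*Proof.* For $\alpha\le1/H$, combine the two theorems. For $\alpha>1/H$, use ordinary episodes. Chen (2026) proves that CVaR-UCBVI, with $S'$ states and $n$ episodes, has regret $\widetilde O(\sqrt{S'An/\alpha}+(S'AHn^{1/4}+S'^2AH)/\alpha)$ with high probability. Take $S'=O(SH)$ and output the policy of a random episode. ∎

We may assume $\varepsilon\le1/(3H)$, since the second term of Theorem 2 absorbs this restriction. We prove $10\varepsilon$-optimality, and rescaling $\varepsilon$ gives the theorem.

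Set $\zeta=\varepsilon/(dL)^{C_1}$ and $\eta=\zeta/128$. Write $O^*(\zeta)$ for $\mathrm{poly}\cdot\zeta$, with an exponent independent of $C_1$. We choose $C_1$ so that all such terms are at most $\varepsilon/(4L)$.

**Soft shortfall**: Let $\Lambda=\log(e/\alpha)/\varepsilon$ and
$$\varphi(z)=\varepsilon+z\quad(z\ge0),\qquad\varphi(z)=\max\{\alpha\varepsilon,\varepsilon e^{\Lambda z}\}\quad(z<0).$$
This function is nondecreasing and lies in $[\alpha\varepsilon,2]$ for $z\le1$. Its logarithm is $\Lambda$-Lipschitz, and $z_+\le\varphi(z)\le(z+\varepsilon)_++\alpha\varepsilon$.

Round rewards down to multiples $\bar r$ of $1/(\Lambda H)$. Take *thresholds* $b\le1$ on a grid of the same mesh starting at $-3\varepsilon$. An augmented state is $x=(s,z)$, whose *budget* $z$ starts at $b$ and decreases by $\bar r$ at each step. Write $x_o$ for the successor under outcome $o$.

Let $V(\pi,b)=\mathbb E^\pi\varphi(z_{H+1})$ and $V^*(b)=\min_\pi V(\pi,b)$. Since $0\le z_{H+1}-(b-R)\le1/\Lambda\le\varepsilon$, we have, for all $\pi,b$ and for some threshold $b^\circ$,
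$$J_\alpha(\pi)\ge b-\frac{V(\pi,b)}\alpha,\qquad V^*(b^\circ)\le2\alpha,\qquad b^\circ-\frac{V^*(b^\circ)}\alpha\ge J^*-4\varepsilon.\tag{2}$$
Indeed, let $(\pi^*,b^*)$ be optimal in (1) and take $b^\circ\in[b^*-3\varepsilon,b^*-2\varepsilon]$. Then $V(\pi^*,b^\circ)\le\mathbb E^{\pi^*}(b^*-R)_++\alpha\varepsilon$, and the expectation is at most $\alpha$ because $J^*\ge0$.

**The tail MDP**: A *model* is a vector $p=e^\theta$, with $\theta$ in the convex set
$$\Theta=\Big\{\theta\in[-2L,0]^d:\ \textstyle\sum_{o\text{ of }(s,a)}e^{\theta(o)}\le1\text{ for all }s,a\Big\}.$$
Set $\hat V=\varphi$ in the last layer and, for any real budget, define
$$\hat Q(x,a)=\sum_op(o)\hat V(x_o),\qquad\hat V(x)=\min_a\hat Q(x,a),\qquad T(o|x,a)=\frac{p(o)\hat V(x_o)}{\hat Q(x,a)}.$$
The *tail MDP* is the known MDP with kernel $T$.

A threshold is *admissible* if $\hat V(s_1,b)\le24\alpha$. A *plan* $\sigma$ is a possibly random admissible threshold together with a policy in the tail MDP. We give threshold $b$ the initial mass $\hat V(s_1,b)/\alpha$, and write $\mathbb T^\sigma,\mathbb E^\sigma$ for the resulting measure and integral.

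Let $u=\log(\hat Q/\hat V)\ge0$. A plan is *near-greedy* if it uses only actions with $u\le2/H^2$. An admissible threshold is *competitive* if it maximizes $b-\hat V(s_1,b)/\alpha$ to within $60/H$.

**Anchors**: At each state, group the budgets into *cells* according to $\lfloor\log_2\hat V(s,z)\rfloor$. The function $\hat V(s,\cdot)$ is nondecreasing and varies by a factor of at most $2/(\alpha\varepsilon)$. So there are $O(L)$ cells, each an interval $[z^-,z^+]$ of grid budgets.

The *anchor* of a cell $c$ is the model-greedy policy started as if the budget were $z^+$. Let $G_c(z)$ and $\hat G_c(z)$ be its true and model losses when the actual budget is $z$. For $z\in c$,
$$\hat V(s,z^-)\le\hat G_c(z)\le\hat V(s,z^+)\le2\hat V(s,z^-).\tag{3}$$

Put $g(c)=G_c(z^-)/\hat G_c(z^-)$, which equals $1$ in the last layer. A step from cell $c$ to cell $c'$ by outcome $o$ has *type* $t=(c,o,c')$. Step $0$ has the initial cell as its type. Define
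$$\Delta(c,o,c')=\log\frac{P(o)g(c')}{p(o)g(c)},\qquad\Delta(c)=\log g(c).$$
Appendix B shows that we may assume $P>0$. Along a full path, $\sum_h\Delta(t_h)$ is the log-ratio of the true weight to the model weight. The number of types is poly.

Define $\omega(t)$, layer by layer, as the largest mass with which a plan traverses $t$ after only heavy types. Call $t$ *heavy* if $\omega(t)\ge4H^6\zeta$, and *light* otherwise. An episode *exits* at its first light type, and plans continue greedily afterwards.

Let $\mathcal D$ be the box of functions on heavy types with $|D(t)|\le\sqrt{\zeta/\omega(t)}$. Define
$$X_D=\sum_h\min\{u(x_h,a_h),3/H^2\}+\sum_{h\text{ before exit}}D(t_h),\qquad\mathcal L_D(\sigma)=\mathbb E^\sigma[1+X_D].$$
Let $\sigma_{D,b}$ minimize $\mathcal L_D$ at threshold $b$, computed by dynamic programming. The policy $\pi_{D,b}$ follows $\sigma_{D,b}$ in the true MDP and, upon exit, switches to the anchor of its current cell.

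**Cross-entropy calibration**: An *experiment* randomly chooses a policy and an initial budget, the latter from $\mathrm{poly}/\varepsilon$ values. Its measure $M$ gives each run the weight $\Pr(\text{run})\varphi(z_{H+1})/\alpha$. The measure $\hat M$ uses $p$ in place of $P$, and $|M|$ denotes total mass.

A *counter* is a function $f$ of the run with values in $[0,1]$. The model is *calibrated* on $f$ if
$$\big|\sqrt{Mf}-\sqrt{\hat Mf}\big|\le\sqrt\eta.$$

**Proposition 1 (Calibration).** Assign to every model a list of poly experiments with $|\hat M|=O(H)$, each with poly counters. At cost $\mathrm{poly}/\varepsilon$, one can find a model that is calibrated on its own list.

*Proof sketch (Appendix B).* On a failed test, the gradient of the cross entropy separates $\theta$ from $\log P$. We pass it to the ellipsoid method. ∎

**Proposition 2 (Linearization).** There is such a list on which calibration implies the following, for every admissible $b$.

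1. The restriction of $\Delta$ to heavy types lies in $\mathcal D$.
2. $V^*(b)/\alpha\ge\mathcal L_\Delta(\sigma_{\Delta,b})-\varepsilon$.
3. For every $D\in\mathcal D$, the plan $\sigma_{D,b}$ is near-greedy and $V(\pi_{D,b},b)/\alpha\le\mathcal L_\Delta(\sigma_{D,b})+\varepsilon$.

*Proof sketch (Appendix C).* Running an anchor just before and just after a step isolates $\Delta(t)$. Calibration then makes all second-order terms $O^*(\zeta)$. ∎

**Proposition 3 (Estimation).** There is a second such list with the following property. Given calibration on both lists, at cost $\widetilde O(SAH^2/\varepsilon^2)+\mathrm{poly}/\varepsilon$ one can find $D\in\mathcal D$ with $|\mathcal L_D(\sigma)-\mathcal L_\Delta(\sigma)|\le2\varepsilon$ for all near-greedy plans with competitive thresholds.

*Proof sketch (Appendix D).* Anchors measure one step per episode, which wastes a factor $H$. A policy that is Markov in a coarse copy of the budget measures all steps together. Resolution $\gamma$ needs $\widetilde O(1/\gamma)$ relevant copies of each state, but only an $O(\gamma)$ share of the tail needs that resolution. ∎

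> **Algorithm 1: Calibrated Tail Sampling**
> 1. Find a model calibrated on the lists of Propositions 2 and 3.
> 2. Compute $D$ by Proposition 3.
> 3. For each competitive $b$, compute $\ell(b)=\mathcal L_D(\sigma_{D,b})$.
> 4. Return $\pi_{D,b}$ for the $b$ that maximizes $b-\ell(b)$.

*Proof of Theorem 2.* Every $D\in\mathcal D$ has $\sum_h|D(t_h)|\le1/H^2$. Proposition 2 with $D=\Delta$ therefore gives, for admissible $b$,
$$|V^*(b)-\hat V(s_1,b)|\le\hat V(s_1,b)/H^2+\alpha\varepsilon.\tag{4}$$

The lowest threshold is admissible, and $\hat V$ grows by a factor of at most $e$ between consecutive thresholds. If $b^\circ$ were inadmissible, some admissible $b<b^\circ$ would have $\hat V(s_1,b)>8\alpha$. Then (4) would give $V^*(b^\circ)\ge V^*(b)>2\alpha$, contradicting (2).

The maximizer of $b-\hat V(s_1,b)/\alpha$ is also admissible, since the maximum is at least $-4\varepsilon$. By (2) and (4), $b^\circ$ is within $6\varepsilon+48/H^2$ of that maximum. Hence it is competitive.

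For competitive $b$, Propositions 2 and 3 give
$$V(\pi_{D,b},b)/\alpha-3\varepsilon\le\ell(b)\le V^*(b)/\alpha+3\varepsilon.$$
By (2), the output has $J_\alpha\ge b^\circ-\ell(b^\circ)-3\varepsilon\ge J^*-10\varepsilon$.

All experiments use policies with polynomially many memory states, so their model integrals are computed by dynamic programming. The remaining computations are convex programs with polynomial-time separation. ∎

## 5 Summary and Future Work

Ideal tail sampling removes the polynomial dependence on $1/\alpha$ from global CVaR optimization. It does not fully restore risk-neutral efficiency, because unseen successes cost a factor $\min\{H,1/\alpha\}$.

The result has several limitations. It counts delivered episodes and does not construct a sampler. A sampler whose density is at least $1/\kappa$ times the tail law, with a known ratio, multiplies the expected cost by $\kappa$ through rejection. Theorem 1 concerns tail queries, and we do not claim it for samplers that know quantiles exactly. Finally, the algorithm is tabular and model-based, and we did not optimize its lower-order term. A policy gradient method with the same guarantee remains open.

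## A The Cost of Blindness: Proof of Theorem 1

**Instances.** Each layer after the first has one absorbing safe state and $S'=S-1$ corridor states. Step 1 leads to a uniform corridor state with probability $\alpha$, and otherwise to safety.

Put $m=H-2$, $p=1/(4m)$ and $\gamma=128\varepsilon$. At steps $2,\dots,H-1$, each corridor state $s$ has an independent, uniformly random good action $a^*(s)$. The good action escapes to safety with probability $p(1+\gamma)$, and the others with probability $p$. Without an escape, the next corridor state is uniform. Step $H$ pays $1$ in the safe state and $0$ elsewhere.

Every policy has failure probability $F\in[\alpha/2,4\alpha/5]$, so $J_\alpha=1-F/\alpha$.

Let $w_\pi(s,a)$ be the probability that $\pi$ plays $a$ at $s$, given that it visits $s$, when it is fed independent uniform corridor states. This does not depend on the instance. The true probability of visiting $(s,a)$ is between $\alpha w_\pi/(2S')$ and $\alpha w_\pi/S'$. A wrong action followed by optimal play raises the failure probability by at least $p\gamma/2$. Summing over steps gives
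$$J^*-J_\alpha(\pi)\ge\frac\gamma{16}B,\qquad B=\frac1{mS'}\sum_s\big(1-w_\pi(s,a^*(s))\big).\tag{5}$$

**Information.** We give the learner more than it asks for. For each unit of cost, run $\pi$ until its first failure, and reveal the waiting time and the failed episode. Also reveal an independent episode conditioned on success. Any query of cost $k$ can be simulated from $k$ such units.

Fix $s$ and the good actions elsewhere. Compare the instance with no good action at $s$ to the one with $a^*(s)=a$. Put $v=w_\pi(s,a)/S'$.

First replace every success by a single symbol. Failing paths through $(s,a)$ have mass at most $\alpha v$, and their probabilities change by a factor $1-O(p\gamma)$. The success symbol has probability at least $1/5$. So the $\chi^2$ divergence, and hence the KL divergence, is $O(\alpha vp^2\gamma^2)$ per episode. The expected waiting time is at most $2/\alpha$, so the failure part of a unit has divergence $O(vp^2\gamma^2)$.

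A fully observed episode has divergence $O(\alpha vp\gamma^2)$. By the chain rule, conditioning on success multiplies this by at most $5$.

The values $v$ sum over $a$ to $1/S'$. The divergence of the whole interaction, averaged over $a$, is therefore
$$O\big(n\gamma^2(p^2+\alpha p)/(S'A)\big).$$
Suppose $n$ is below a small constant times the claimed bound. Pinsker's inequality then bounds the average total variation by $1/4$. The output satisfies $\mathbb E\,w_\pi(s,a^*(s))\le1/A+1/4\le3/4$. Thus $\mathbb EB\ge1/4$ and $\Pr(B>1/8)\ge1/7$. By (5), the algorithm fails with probability at least $1/7$. ∎

## B Calibration: Proof of Proposition 1

We may assume $P(o)\ge e^{-L}$. Mixing each outcome law with a uniform one achieves this, and changes the law of an episode by at most $de^{-L}$ in total variation. The algorithm generates $(dL/\alpha\varepsilon)^{O(1)}$ episodes, including the unseen ones. So its output law and all objective values change negligibly.

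**Lemma 1.** For any experiment, at cost $\mathrm{poly}/\varepsilon$ one can find $\bar M$ with $|M|+1\le\bar M=O(|M|+1)$. One can then generate a Poisson process of intensity $\nu M$ at cost $O(\nu\bar M)+\mathrm{poly}/\varepsilon$.

*Proof.* Treat each initial budget $b$ separately. Let $E_i=\{\varphi(b-R)>2^{-i}\}$, for $i$ from $0$ until $2^{-i}<\alpha\varepsilon$, and let $E_{-1}=\emptyset$. These are lower-tail events of $R$.

For each $i$, query with $k=\Theta(L)$ and $N=k,2k,4k,\dots$. Stop when all returned episodes lie in $E_i$, or when $N\ge k/\alpha$. By Chernoff bounds, the final ratio $\beta_i=k/N$ is $\Theta(\Pr(E_i)+\alpha)$. The sum $\sum_i2^{-i}\Pr(E_i)$ is within a constant factor of $\mathbb E\varphi(z_{H+1})$. So a constant multiple of $\alpha^{-1}\sum_b\Pr(b)\sum_i2^{-i}\beta_i$ serves as $\bar M$.

Next, draw $N\sim\mathrm{Poisson}(\nu_i)$ with $\nu_i=6\nu\Pr(b)2^{-i}/\alpha$. Query with $k=\min\{N,\lceil C(\nu_i\beta_i+L)\rceil\}$. By Chernoff bounds, this returns every episode of the batch that lies in $E_i$. Keep those in $E_i\setminus E_{i-1}$ with probability $\varphi(z_{H+1})/(6\cdot2^{-i})\le1$. The union over $b$ and $i$ is the required process. ∎

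**Tests.** Given $\theta\in\Theta$, test each experiment on its list, with $n=CH^2L^2/\eta$. Reject if $\bar M>C'H$, where $C'$ is large enough that this implies $|M|\ge4|\hat M|+1$.

Otherwise, sample at intensity $nM$. Bernstein's inequality estimates every $\sqrt{Mf}$ within $\sqrt\eta/3$. Reject if some estimate differs from $\sqrt{\hat Mf}$ by more than $2\sqrt\eta/3$. If no experiment is rejected, the model is calibrated.

**Cuts.** Suppose an experiment is rejected. Let $\theta^*=\log P$, and let $\mathbf x$ be the indicator vector of the outcomes in a run. Then $Y=\langle\theta-\theta^*,\mathbf x\rangle=\log(d\hat M/dM)$ and $|Y|\le2HL$. For either kind of rejection,
$$\mathcal J:=\int Y\,(d\hat M-dM)\ge\sum_{\text{runs}}\big(\sqrt{\hat M}-\sqrt M\big)^2\ge\sup_f\big(\sqrt{\hat Mf}-\sqrt{Mf}\big)^2=\Omega(\bar M\eta/H).$$

Draw a fresh process of intensity $(n/\bar M)M$, and set
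$$\mathbf v=\int\mathbf x\,d\hat M-\frac{\bar M}n\sum_{\text{samples}}\mathbf x.$$
The variable $\langle\mathbf v,\theta-\theta^*\rangle$ has mean $\mathcal J$. Since $Y^2\le(1+|Y|)Y(e^Y-1)$, its variance is $O(\bar MHL\mathcal J/n)$. Its jumps are $O(\bar MHL/n)$. By Bernstein's inequality, it is at least $\mathcal J/2$.

Also $\|\mathbf v\|_1=O(H^2\bar M)$. So the halfspace $\{\theta':\langle\mathbf v,\theta-\theta'\rangle\ge0\}$ contains the cube $\theta^*-[0,c\eta/H^3]^d\subset\Theta$, for a small constant $c$.

Run the ellipsoid method with these cuts and with the constraints of $\Theta$. Each cut multiplies the volume by at most $e^{-1/(2d+2)}$ (Grötschel et al., 1988), and the cube is never cut. Hence some model passes within $O(d^2L)$ rounds. ∎

## C Linearization: Proof of Proposition 2

### C.1 Running a Plan in the True MDP

Equip a plan with a stopping rule that stops at the latest upon exit or in the last layer. Turn it into an experiment as follows. When the plan proposes $a$ at $x$, play it with probability $\hat V(x)/\hat Q(x,a)$, and otherwise *quit*. Upon stopping or quitting, run the anchor of the current cell.

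For a run that stops at $x=(s,z)\in c$ without quitting, define
$$\chi=\frac{\hat V(x)}{2\hat G_c(z^-)}\cdot\frac{\varphi(z_{H+1}-z+z^-)}{\varphi(z_{H+1})}.$$
Set $\chi=0$ on other runs. By (3), $\chi$ is a counter.

Let $\tau$ be a stopped prefix, $\mathbb T(\tau)$ its mass in the tail MDP, and $\Delta(\tau)$ the sum of $\Delta$ over all its types. The values $\hat V$ telescope. Together with (3), this gives
$$\hat M[\chi;\tau]=\tfrac12\mathbb T(\tau),\qquad M[\chi;\tau]=\tfrac12\mathbb T(\tau)e^{\Delta(\tau)},\tag{6}$$
$$\hat M[1;\tau]\le2\mathbb T(\tau),\qquad M[1;\tau]=\Theta\Big(\mathbb T(\tau)e^{\Delta(\tau)}\frac{G_c(z)}{G_c(z^-)}\Big).\tag{7}$$
Quitting at a given step adds model mass at most $2\mathbb E^\sigma[1-\hat V/\hat Q]$. So $|\hat M|=O(H)$, and $|\hat M|=O(1)$ for near-greedy plans.

### C.2 Heavy Types

Let $t$ be a heavy type at step $h$, and let $\sigma$ attain $\omega(t)$. Put two experiments on the list:

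- Stop after step $h$, with counter $\chi\mathbf 1\{t_h=t\}$.
- Stop after step $h-1$, with counter $\chi$ times the conditional tail-MDP probability that $t_h=t$.

Both counters vanish after an earlier exit. By (6), both have model mass $\omega(t)/2$, and their true masses have ratio exactly $e^{\Delta(t)}$. For $h=0$, replace the second true mass by its model value.

Calibration gives $|\Delta(t)|\le8\sqrt{2\eta/\omega(t)}=\sqrt{\zeta/\omega(t)}$. This proves part 1.

### C.3 Light Types

Every plan exits with mass $O^*(\zeta)$. We must also bound the true loss after an exit, which the model might underestimate.

Fix a light type $t$ ending in cell $c'$. Let $\omega(t,y)$ be the largest mass with which a plan exits through $t$ with new budget at least $y$. This is nonincreasing in $y$. Its positive values are at least $e^{-O(H^2L)}$, because all entries of $T$ are at least $e^{-O(HL)}$.

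For each dyadic range of its positive values, take the largest grid budget $y$ in that range and a maximizing plan $\sigma_j$. There are poly such plans. For every $y$, one of them attains at least $\omega(t,y)/2$. Integrating over level sets, for every nondecreasing $\Psi\ge0$ and every plan $\sigma$,
$$\mathbb E^\sigma[\Psi(z);\text{exit by }t]\le2\sum_j\mathbb E^{\sigma_j}[\Psi(z);\text{exit by }t].\tag{8}$$

Add each $\sigma_j$ to the list, with the indicator of exiting by $t$ without quitting as its counter. By (7) and calibration, its true mass is at most $4\omega(t)+2\eta=O^*(\zeta)$.

Take $\Psi(z)=e^{\Delta(t)}G_{c'}(z)/G_{c'}(z^-)$. By part 1, the earlier types contribute at most $1$ to $|\Delta(\tau)|$. So (7) and (8) bound the true mass of exiting runs by $O^*(\zeta)$, for every plan.

For a near-greedy plan, removing the quitting rule multiplies this mass by at most $e^{2/H}$. Its exits therefore contribute $O^*(\zeta)$ to $V/\alpha$.

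### C.4 Expansion

Let $Z$ be the sum of $\sqrt{\zeta/\omega(t_h)}$ over the steps before exit. Then $Z\le1/H^2$. By Cauchy–Schwarz, every plan has $\mathbb E^\sigma Z^2\le(H+1)\sum_t\zeta=O^*(\zeta)$.

Regard any policy as a plan. A full path without exit has true weight
$$\alpha^{-1}\Pr(\tau)\varphi(z_{H+1})=\mathbb T(\tau)\exp\Big(\sum_hu(x_h,a_h)+\Delta(\tau)\Big).\tag{9}$$
The exponential is at least $1+X_\Delta$, and $|X_\Delta|\le4$. Exits have mass $O^*(\zeta)$, so part 2 follows.

For part 3, compare $\sigma=\sigma_{D,b}$ with greedy play from a state $x$ before exit. Let $Z'$ be the remaining part of $Z$. Optimality gives
$$\min\{u(x,\sigma(x)),3/H^2\}\le\mathbb E^\sigma[Z'|x]+\mathbb E^{\rm greedy}[Z'|x]\le2/H^2.$$
So $\sigma$ is near-greedy and the truncation is inactive. By Jensen's inequality, the same display gives $\mathbb E^\sigma u(x_h,a_h)^2=O^*(\zeta)$. Hence $\mathbb E^\sigma X_\Delta^2=O^*(\zeta)$.

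Now apply $e^X\le1+X+O(X^2)$ in (9). On exiting paths $1+X_\Delta\ge0$, and C.3 bounds their true loss. This proves part 3. ∎

## D Estimation: Proof of Proposition 3

Here all plans are near-greedy with competitive thresholds, and $K=SAH$. A bar denotes conditional expectation over the next step, given the current state and action.

### D.1 Splitting the Tail by Resolution

Let $\Gamma=\{1/H,2/H,4/H,\dots,\gamma_*\}$ with $\gamma_*\in[1,2)$. For $\gamma\in\Gamma$, define
$$\psi_\gamma(s,z)=1-\hat V(s,z-\gamma)/\hat V(s,z).$$
Then
$$\bar\psi_\gamma=1-\frac{\hat Q((s,z-\gamma),a)}{\hat Q(x,a)}\le\psi_\gamma(x)+\frac2{H^2},\qquad\mathbb E^\sigma\psi_\gamma(x_1)=O(\gamma).\tag{10}$$
The second bound uses competitiveness: comparing $b$ with $b-\gamma$, rounded to the grid, gives $\hat V(s_1,b)-\hat V(s_1,b-\gamma)\le\alpha(\gamma+\varepsilon+60/H)$.

Define a partition of unity by
$$F_\gamma=4\big(\min\{\psi_\gamma,\tfrac12\}-\min\{\psi_\gamma,\tfrac14\}\big),\qquad\lambda_0=F_{1/H},\qquad\lambda_\gamma=F_{2\gamma}-F_\gamma,$$
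with the convention $F_{2\gamma_*}=1$. It has three properties.

**(a)** If $\lambda_\gamma(s,z)>0$, then $\hat V(s,z-\gamma)\ge\hat V(s,z)/2$.

**(b)** For each $s$, the budgets with $\lambda_\gamma>0$ are covered by $O(L)$ intervals of length $2\gamma$. For $\gamma<\gamma_*$, this holds because $\hat V$ grows by a factor of at least $4/3$ on $[z-2\gamma,z]$ at each such budget. For $\gamma_*$ it is trivial.

**(c)** We have $\mathbb T^\sigma(\lambda_\gamma(x_h)>0)=O(\gamma)$ and $\sum_h\mathbb E^\sigma|\bar\lambda_\gamma-\lambda_\gamma(x_h)|=O(\gamma)$. The same holds for $\lambda_0$ with $\gamma=1/H$. Conditionally on any state, the remaining part of the sum has expectation $O(1)$.

The first bound in (c) follows from (10) and Markov's inequality. For the others, concavity shows that $\min\{\psi_\gamma,1/2\}$ and $\min\{\psi_\gamma,1/4\}$ have drift at most $2/H^2$. Both are nonnegative, so their expected total absolute drift is at most their initial value plus $4/H$.

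For $j\in\{0\}\cup\Gamma$, define step weights by $w_0^j=0$ and
$$w_h^j=\min\{1,\lambda_j(x_h)/\bar\lambda_j\}\,\lambda_j(x_{h+1}),\qquad v_h=1-\sum_jw_h^j,$$
with $w^j_h=0$ when $\bar\lambda_j=0$. For $h\ge1$,
$$\bar w_h^j=\min\{\lambda_j(x_h),\bar\lambda_j\},\qquad\bar v_h=\sum_j(\bar\lambda_j-\lambda_j(x_h))_+.$$
Compare both $\bar w^\gamma_h$ and $w^\gamma_{h-1}$ with $\lambda_\gamma(x_h)$, and put $\bar w^\gamma_{H+1}=0$. Property (c) gives
$$\sum_{h=1}^{H+1}\mathbb E^\sigma|\bar w_h^\gamma-w_{h-1}^\gamma|=O(\gamma).\tag{11}$$

From any state, the remaining part of $\sum_h(v_h+\bar v_h)$ has expectation $O(L)$. Applying Markov's inequality to $L$ successive blocks shows that this sum is $O(L^2)$, except with negligible probability.

We will estimate the *direct part* $\mathbb E^\sigma\sum_h(w_h^0+v_h)\Delta(t_h)$ and each *$\gamma$-part* $\mathbb E^\sigma\sum_hw_h^\gamma\Delta(t_h)$ separately. All these sums run over steps before exit.

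### D.2 Pairs and Designs

A *pair* $i$ consists of two counters $f_i^1,f_i^0$ with equal model mass $m_i$. Its *value* $\beta_i$ is the log-ratio of their true masses. The second list contains all the pairs constructed below, and the counter $1$ for each of their experiments.

From Poisson samples of intensity $nM$, set
$$\hat\beta_i=\Big(\sum f_i^1-\sum f_i^0\Big)\Big/(nm_i).$$
If $m_i\ge16\eta$, calibration gives $\mathbb E\hat\beta_i=\beta_i+O(\eta/m_i)$, and both true masses are at most $2m_i$. For a set of such pairs with $\sum_if_i^1\le1$ and $\sum_if_i^0\le1$, Jensen's inequality gives
$$\mathrm{Var}\Big(\sum_ia_i\hat\beta_i\Big)=O\Big(\sum_i\frac{a_i^2}{nm_i}\Big).\tag{12}$$

Each family of pairs will assign to step $h$ a pair $i_h$ and a *rate* $q_h$. Put $\sigma(i)=\mathbb E^\sigma\sum_hq_h\mathbf 1\{i_h=i\}$. Let $\kappa_i$ bound the probability of meeting $i$ at a positive rate, given the state and action. Increase each $\kappa_i$ by the reciprocal of the number of pairs.

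The *design* $\mu$ is a Markov plan that maximizes $\sum_i\kappa_i\log\mu(i)$, where the sum is over pairs that some plan can meet. This is a concave program in the occupancy measure. First-order optimality, needed only within a factor $2$, gives
$$\sum_i\kappa_i\frac{\sigma(i)}{\mu(i)}\le2\sum_i\kappa_i\qquad\text{for every plan }\sigma.\tag{13}$$
In particular, $\sigma(i)\le\mathrm{poly}\cdot\mu(i)$.

The following bound keeps the number of outcomes out of the leading term. For every cell $c$ and action $a$,
$$\sum_t\max_xT(t|x,a)=O(1),\tag{14}$$
where $x\in c$ ranges over the states at which $a$ is near-greedy. To see this, let $x^*$ be the one with the largest budget. Then $T(o|x,a)\le2p(o)\hat V(x_o)/\hat V(x^*)$. For fixed $o$, the maxima of $\hat V(x_o)$ over the distinct next cells sum to at most $4\hat V(x_o^*)$. Summing over $o$ gives at most $8\hat Q(x^*,a)/\hat V(x^*)=O(1)$.

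### D.3 Direct Pairs

There is one pair for each heavy type, with rate $q_h=1/(16H)+v_h/(CL^2)$ before exit. By (14), $\sum_i\kappa_i=O(KL)$.

Run the design as in C.1. After drawing the action of step $h$, stop with probability $\bar q_h$. After completing that step, stop with probability $q_h$.

Let $f_t^1=\chi$ on stops just after type $t$. On stops just before the step, let
$$f_t^0=\chi\,(1-\bar q_h)\,T(t|x_h,a_h)\,q_h/\bar q_h,$$
with $q_h$ evaluated at the outcome of $t$. By (6), this is a pair with value $\Delta(t)$. At step $0$ there is no earlier stop, and we replace the second count by its model mean.

For large $C$, D.1 gives $\sum_h(q_h+\bar q_h)\le1/2$ outside an event of negligible mass. Therefore $m_t\ge\mu(t)/4$ up to a negligible term. The experiment has model mass $O(1)$.

### D.4 Edge and Link Pairs

**Labels.** Fix $\gamma\in\Gamma$, and put $\rho=\gamma/5$ and $\iota=\gamma^2/(200L)$. Maintain a *label* $y_h\in\iota\mathbb Z$ in the same way as the budget, but round the threshold and each $\bar r$ to $\iota\mathbb Z$ randomly and without bias. Plans for this part may observe the label.

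Under any policy, $y_h-z_h$ is a martingale with increments at most $\iota$. Its total conditional variance is at most $\iota^2+\iota\sum\bar r\le2\iota$. Freedman's inequality (1975) bounds the probability that $|y_h-z_h|$ ever exceeds $\rho$ by $2\exp(-\rho^2/(4\iota+2\iota\rho/3))$, which is negligible. This applies under $P$, under $T$, and under the substochastic model $p$.

Call $(x,y)$ *active* if $\lambda_\gamma(x)>0$ and $|y-z|\le\rho$. We use two families:

- *Edge pairs* $(y,o,y')$ have rate $1$ on steps whose two ends are active, and rate $0$ otherwise.
- *Link pairs* $(c,y)$ have rate $1/H$ at active states, and rate $0$ otherwise. They have $\kappa=1$.

By (b), each state $s$ has $O(L^2/\gamma)$ labels that can be active. With (14), both families have $\sum_i\kappa_i=O(KL^3/\gamma)$. Let $\mu$ be their joint design.

**The label policy.** Run $\mu$ under $p$ without quitting. Let $\alpha W(s,y,a)$ be the weight of reaching $(s,y)$ and playing $a$. The *label policy* plays $a$ with probability proportional to $W(s,y,a)$. By induction over layers, switching from $\mu$ to this policy at any fixed step preserves the model weights of all later pairs $(s,y)$.

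In experiments that make this switch, use the loss $\varphi(z_{H+1}-2\rho)$. This amounts to lowering the initial budget. Up to negligible terms, their model mass is at most that of $\varphi(y_{H+1}-\rho)$. The latter is the same as under $\mu$, where it is at most the mass of $\varphi(z_{H+1})$. Since $\mu$ is near-greedy, this is $O(1)$.

Define the *score* as $\varphi(y_{H+1}-3\rho)$. Outside a negligible event it is at most the loss. So score divided by loss, clipped at $1$, is a counter. The clipping changes masses negligibly, and we absorb it in the bias $O(\eta/m_i)$.

Let $\hat G(s,y)$ be the model score of the label policy from $(s,y)$. Let $g(s,y)$ be the ratio of its true score to $\hat G(s,y)$. At an active $(x,y)$,
$$\hat G(s,y)\ge\tfrac12\hat V(s,z-\gamma)\ge\tfrac14\hat V(x).\tag{15}$$
For the first inequality, run the label policy under $T$ from $(s,z-\gamma)$. Telescoping gives
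$$\hat G(s,y)\ge\hat V(s,z-\gamma)\,\mathbb E\big[\text{score}/\varphi(z-\gamma-\textstyle\sum\bar r)\big].$$
The ratio is at least $1$ unless the remaining rounding error exceeds $\rho$. The second inequality is (a).

**Counters.** For an edge pair, run the label policy throughout. The first counter counts the score on runs through $(y,o,y')$. The second counts it on runs through $(s,y)$, scaled down to the same model mass. The scaling factors at a given $(s,y)$ sum to at most $1$, as (12) requires. By the Markov property, the value is
$$\beta(y,o,y')=\log\frac{P(o)g(s',y')}{p(o)g(s,y)}.$$

For a link pair, follow $\mu$ to a uniformly random layer, and count runs that are then in cell $c$ with label $y$. The first experiment continues with the label policy and counts the score. The second continues with the anchor, keeps the unshifted loss, and counts the anchor's loss from budget $z^-$. Scale down the counter with larger model mass. The common prefix cancels, so the value is
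$$\beta(c,y)=\log\big(g(s,y)/g(c)\big).$$

The model weight of a prefix, multiplied by $\hat V(x)/\alpha$, is at least its mass in the tail MDP. Hence (3) and (15) give $m_i=\Omega(\mu(i))$ in both families.

Finally, $\Delta(t_h)=\beta(y_h,o_h,y_{h+1})+\beta(c_h,y_h)-\beta(c_{h+1},y_{h+1})$. Summation by parts gives
$$\mathbb E^\sigma\sum_hw_h^\gamma\Delta(t_h)=\mathbb E^\sigma\sum_hw_h^\gamma\beta(y_h,o_h,y_{h+1})+\mathbb E^\sigma\sum_h(\bar w_h^\gamma-w_{h-1}^\gamma)\beta(c_h,y_h).\tag{16}$$

### D.5 Error and Cost

**Discarded steps.** Before applying (16), set the weight of a step to zero in any of the following cases, and do likewise in the direct part:

- the step is at or after an exit;
- one of its labels is more than $\rho$ from the budget;
- it involves a pair with $m_i<16\eta$.

By (13) and the lower bounds on $m_i$, the expected discarded weight is $O^*(\zeta)$. So each target changes by $O^*(\zeta)$, and (11) still holds. All remaining pairs have $m_i=\Omega(\mu(i))$.

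**Bias.** Replace the pair values by their estimates. Each coefficient is at most poly times its rate. The total bias is therefore at most $\mathrm{poly}\cdot\sum_i\sigma(i)\eta/m_i=O^*(\zeta)$.

**Noise.** For direct and edge pairs, average the weighted estimate over the next step, separately for every state and action, including the label where present. For link pairs, use $\hat\beta_i$ itself. Take the median of $O(L)$ independent copies of each statistic. There are $\mathrm{poly}/\varepsilon$ statistics, so all the medians are within two standard deviations of their means. This event does not depend on the plan.

Let $U_h$ bound the squared coefficient divided by the rate. For direct and edge pairs, we choose it to be known before the step. By (12), the variance of their statistic at step $h$ is
$$O\big(n^{-1}U_h\,\overline{q_h\kappa_{i_h}/\mu(i_h)}\big).$$
For a link term, the same bound holds without the bar. Cauchy–Schwarz and (13) now bound the noise of a family, for every plan, by
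$$O\Big(\Big(\frac1n\,\mathbb E^\sigma\sum_hU_h\cdot\sum_i\kappa_i\Big)^{1/2}\Big).$$
By (c) and (11), the factors are as follows, up to constants.

| Family | $U_h$ | $\mathbb E^\sigma\sum_hU_h$ | $\sum_i\kappa_i$ |
|---|---|---|---|
| Direct | $H\mathbf 1\{\lambda_0(x_h)>0\}+L^2$ | $HL^2$ | $KL$ |
| Edge | $\mathbf 1\{\lambda_\gamma(x_h)>0\}$ | $H\gamma$ | $KL^3/\gamma$ |
| Link | $H\lvert\bar w_h^\gamma-w_{h-1}^\gamma\rvert$ | $H\gamma$ | $KL^3/\gamma$ |

In each row, the product is $O(KHL^3)$. Taking $n=CKHL^5/\varepsilon^2$ estimates every part within $\varepsilon/(2L)$, uniformly over plans.

**Computing $D$.** Find $D\in\mathcal D$ whose parts agree with these estimates within $\varepsilon/L$ for all plans. This convex problem is feasible with slack, since $\Delta$ solves it. Each estimate is an additive reward in a known MDP, so dynamic programming finds a violated constraint. There are at most $L$ parts, and their weights sum to $1$. Hence $|\mathcal L_D-\mathcal L_\Delta|\le2\varepsilon$.

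**Cost.** We used $O(L)$ experiments, each repeated $O(L)$ times. Each has model mass $O(1)$, and therefore true mass $O(1)$ by calibration. By Lemma 1, the total cost is
$$O(nL^2)+\mathrm{poly}/\varepsilon=\widetilde O(SAH^2/\varepsilon^2)+\mathrm{poly}/\varepsilon.\qquad∎$$
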